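# Pricing Unknown Evaluator Bias in Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A dueling bandit agent learns from pairwise votes, and the evaluators who cast them may report the wrong winner. Tang, Zhou and Huang (NeurIPS 2025) modeled this with one flip probability per evaluator and stated Borda regret bounds for known and unknown bias. Their unknown-bias bound contains an error term that is not shown to vanish. We determine the minimax regret of their model under uniform arrivals, up to logarithmic factors, for both weak and average regret. The rates are tight jointly in the horizon $T$, the number of arms $K$, the number of evaluators $M$, and the mean $\mu\ge0$ and mean square $\Gamma$ of the evaluators' reliabilities. We first settle the known bias case, and find that no algorithm attains the earlier bound as stated. For unknown bias, we give an algorithm that knows neither $\mu$ nor $\Gamma$, a guarantee without an error term, and matching lower bounds. For example, if $\mu^2\ge\Gamma/\max\{K,M\}$, the minimax weak regret is
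$$\tilde\Theta\Big(\sqrt{T\min\{(K+\sqrt{KM})/\Gamma,\;K/\mu^2,\;T\}}\Big).$$
The regret therefore grows at most as the fourth root of the number of evaluators.

## 1 Introduction

### 1.1 Motivation and Background

In dueling bandits [2], an agent repeatedly selects two arms and learns which one is preferred. A platform that compares language models through user votes is a typical example. Some of its users are careful, some vote at random, and some vote against the better answer. The platform does not know who is who, and it may see most users only a few times.

Tang, Zhou and Huang [1] formalized this problem with the bias model of [6]. Their Theorem 2, for unknown bias, states a cumulative regret of order
$$K^2+\sum_{t\le T}\xi(t)+\frac{\sqrt{\log T}}{\Gamma}\Big(M^2\log(MT)+\sqrt{MT}\Big).\tag{1}$$
Here $\xi(t)$ measures how far their confidence intervals fall short of the intended coverage. They leave open whether it tends to zero. Their Theorem 1, for known bias, is (1) without $\xi$ and with $M$ replaced by the number of bias levels.

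Without bias, the optimal average Borda regret is $\tilde\Theta(K^{1/3}T^{2/3})$ [3]. Weak regret reduces to an ordinary bandit problem by dueling against a random opponent [4, 5]. Annotators of unknown quality have been studied in offline ranking [6, 7], where a global sign ambiguity is recognized. They have also been studied when the learner chooses whom to query [8, 9], which our agent cannot do. Rank-one online recommendation [10] has a similar bilinear structure, but its regret is measured in each user's own reward, so the sign is irrelevant. None of these works gives the regret cost of unknown bias in the model of [1].

### 1.2 Solution and Approach

We answer two questions.

Q1 How can an agent learn arms and biases together with a complete guarantee?

Q2 How much regret does ignorance of the biases force?

The difficulty in Q1 is circular. Grading evaluators requires an arm whose score is far from $1/2$, and finding such an arm requires good evaluators. We find this arm using statistics that ignore each evaluator's sign. We then construct several candidate weightings of the evaluators and test them on fresh data. The test is sound for any weights, so no bias estimate has to converge.

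The difficulty in Q2 is that an agent can exploit partial knowledge of many evaluators and adapt its duels to that knowledge. We control this by tracking the posterior of the biases along the run.

Our contributions are as follows.

- For known bias, we give the minimax rates (Theorem 1). They correct Theorem 1 of [1] and serve as the benchmark.
- For unknown bias, we prove regret bounds without $\xi(t)$ (Theorem 2). In place of the terms $\sqrt{MT}/\Gamma$ and $M^2/\Gamma$ in (1), the number of evaluators costs at most $(KM)^{1/4}\sqrt{T/\Gamma}$, up to logarithms.
- We prove that every term of these bounds is necessary, at every horizon (Theorem 3).

Several ingredients have precedents. Weighting votes by estimated reliability is standard in crowdsourcing [13]. A threshold of the form $\sqrt{KM}$, reached through products of independent observations, is known in offline estimation of unbalanced matrices [11]; see also [12]. Our search over sample sizes resembles the search for a biased coin in [16]. The lower bound builds on the instances of [3] and the averaging argument of [17]. Poisson sampling and medians of repetitions are standard devices.

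## 2 System Setup

There are $K\ge2$ arms, $M$ evaluators and $T$ rounds. The agent knows these three numbers.

**Arm Model:** Arm $i$ beats arm $j$ with unknown probability $p_{ij}=1-p_{ji}$. No transitivity is assumed. The Borda score is $\theta_i=\frac1{K-1}\sum_{j\ne i}p_{ij}$. Put
$$q_{ij}=2p_{ij}-1,\qquad s_i=2\theta_i-1,\qquad \Delta=\max_i|s_i|\le 1.$$
The *gap* of arm $i$ is $\max_j\theta_j-\theta_i$, which is at most $\Delta$.

**Evaluator Bias Model:** Evaluator $m$ reports the true outcome with probability $\eta_m$ and reverses it otherwise. Call $a_m=2\eta_m-1$ its *reliability*, and let
$$\mu=\frac1M\sum_m a_m,\qquad \Gamma=\frac1M\sum_m a_m^2>0.$$
This is the $\Gamma$ of [1] when the bias levels are distinct and all have been observed.

The models $(a,q)$ and $(-a,-q)$ produce identical feedback and opposite rankings, so a convention is needed when the bias is unknown. We assume $\mu\ge0$. Individual evaluators may be spammers ($a_m=0$) or attackers ($a_m<0$).

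**Arm Selection and Regret:** In round $t$, an evaluator $m_t$ is drawn uniformly and independently of the past. The analysis of [1, Appendix F.2] also assumes uniform arrivals. The agent sees $m_t$, selects arms $(i_t,j_t)$, possibly equal, and observes $Y_t\in\{\pm1\}$ with conditional mean $a_{m_t}q_{i_tj_t}$.

The weak regret of a round is the smaller of the two gaps, and the average regret is their mean. We write $R_{\rm weak}\le R_{\rm avg}\le T$ for the expected totals. Dividing by $T$ gives the round-average regrets of [1].

Our upper bounds hold for all instances. The lower bounds hold for *regular* parameters, meaning
$$K\ge9,\quad M\ge2,\quad T\ge1,\quad 0<\Gamma\le 2/5,\quad 0\le\mu\le\sqrt\Gamma .$$
Minimax regret refers to the class of instances with the given $(K,M,\mu,\Gamma)$.

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $L=\lceil20\ln(2KMT)\rceil$. With $1/0=\infty$, define
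$$A=\frac K\Gamma,\qquad B=\frac{\sqrt{KM}}\Gamma,\qquad P=\frac K{\mu^2},\qquad S=\frac1{\mu^2}.\tag{2}$$
These measure, in order, the costs of learning the arms, learning useful weights, pooling all votes without weights, and learning the global sign. Note that $A\le P$ and $S\le P$.

## 3 Known Bias Case

This section adapts standard bandit methods and prepares tools for Section 4.

### 3.1 Weighted Algorithms

**1) Arm Performance Estimation:** To *probe* arm $i$ is to play $(i,j)$ with $j$ uniform among the other arms [4]. Evaluator $m$ then gives feedback with mean $a_ms_i$. For weights $w\in\mathbb R^M$ and probing rates $r\in[0,1]^M$, let
$$\kappa=\frac1M\sum_m r_mw_ma_m,\qquad v=\frac1M\sum_m r_mw_m^2.\tag{3}$$
In this section $r\equiv1$. The weighted feedback $w_{m_t}Y_t$ from a probe of $i$ has mean $\kappa s_i$ and second moment $v$.

**2) Confidence Radius Calculation:** We use Bernstein's inequality in the following form (see Appendix A).

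**Proposition 1** (Confidence Radius). *Let $Z$ be the sum of a fixed number, or an independent Poisson number, of i.i.d. terms bounded in absolute value by $b$. Let $V$ be the expected sum of their squares. With probability at least $1-2e^{-L}$,*
$$|Z-\mathbb EZ|\le\sqrt{2VL}+bL.$$
*In the Poisson case, $\operatorname{Var}Z=V$.*

The average of $n$ weighted probes thus has radius $\operatorname{rad}(n)=\sqrt{2vL/n}+\|w\|_\infty L/n$.

**3) Algorithm Details:** For weak regret we use *weighted UCB*, following [14]. It probes each arm once, and thereafter probes the arm with the largest weighted average plus radius. For average regret, we probe each arm $\lceil(LA)^{1/3}T^{2/3}/K\rceil$ times, and then play the arm with the largest weighted average against itself. With known bias, both algorithms use $w=a$.

### 3.2 Regret Analysis

The following results are proved in Appendix B, except for the lower bounds, which are in Appendix H.

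**Lemma 1** (Weighted UCB). *Suppose $\kappa>0$ and $\operatorname{rad}(n_0)\le\kappa\delta$ for some real $n_0>0$ and $\delta\in[\Delta,1]$. Then weighted UCB has $R_{\rm weak}\le3\delta\sqrt{n_0KT}+1$.*

**Theorem 1** (Regret with Known Bias). *The algorithms above satisfy, respectively,*
$$R_{\rm weak}\le C\sqrt{LAT},\qquad R_{\rm avg}\le C(LA)^{1/3}T^{2/3}.$$
*For regular parameters, every agent that knows the biases has worst-case regrets at least $c\min\{T,\sqrt{AT}\}$ and $c\min\{T,A^{1/3}T^{2/3}\}$, respectively.*

## 4 Unknown Bias Case

The agent now knows nothing about $a$ except that $\mu\ge0$. We describe four procedures, combine them, and state the main results.

### 4.1 Arm Performance and Bias Estimation

A *window* is a block of rounds whose length is an independent Poisson variable with mean $\tau$. Put $\lambda=\tau/M$. The probing rule is fixed at the start of each window, and rounds without a probe play a *default pair*. By Poisson splitting, the data of different evaluators in a window are independent.

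Lemmas 2–5 hold outside *failure events*. A failure event is a violation of Proposition 1 by a sum that a procedure computes, or an event declared a failure in the proofs. Each has conditional probability at most $2e^{-L}$. A call with $\tau<4T$ involves $O(L(K+M)+T)$ of them. The proofs are in Appendices C–F.

Assume $\Delta>0$, since otherwise the regret is zero. Call an arm $z$ an *anchor* if $|s_z|\ge\Delta/2$. The parameter $\rho\in(0,1]$ below is both an exploration rate and a target relative accuracy.

**1) Testing Weights:** $\mathrm{Test}(w,r,\tau,\rho)$ runs one window. When $m$ arrives, it probes a uniformly random arm with probability $r_m$. Let $X_i$ be the total weighted feedback from probes of $i$. Then $\mathbb EX_i=\tau\kappa s_i/K$, and the radius
$$\beta=\sqrt{2\tau vL/K}+\|w\|_\infty L$$
is known to the agent. The test *accepts* if $\max_i|X_i|>5\beta/\rho$. Let $i^+$ and $i^-$ maximize and minimize $X_i$. For the analysis, put
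$$G=\frac{\tau|\kappa|\Delta}K,\qquad \Lambda=\min\Big\{\frac{\tau\kappa^2\Delta^2}{v},\frac{\tau|\kappa|\Delta}{\|w\|_\infty}\Big\},$$
with $\Lambda=0$ if $\kappa=0$.

**Lemma 2** (Test). *(a) If the test accepts, then $\kappa\ne0$, $\beta\le\rho G/4$, and:*

- *arm $i^+$ (if $\kappa>0$) or arm $i^-$ (if $\kappa<0$) has gap at most $\rho\Delta/4$;*
- *any arm maximizing $|X_i|$ is an anchor;*
- *$\operatorname{sign}X_z=\operatorname{sign}(\kappa s_z)$ for every anchor $z$.*

*(b) If $\Lambda\ge200KL/\rho^2$, then the test accepts.*

**2) Constructing Weights:** To *calibrate* on arm $z$ at rates $r$, run one window and probe $z$ with probability $r_m$ whenever $m$ arrives. Let $Z_m$ be the sum of evaluator $m$'s feedback on these probes. $\mathrm{Survey}(z,\tau,\rho)$ runs $\mathrm{Test}(w,r,\tau,\rho)$ for each of the following choices.

1. *Pooled weights.* Take $r\equiv\rho$ and $w\equiv1$.
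2. *Thresholded weights.* Take $r\equiv\rho$, calibrate, and set $w_m=Z_m\mathbf 1\{|Z_m|>2b\}$, where $b=\sqrt{2\rho\lambda L}+L$.
3. *Panel weights, repeated $L$ times.* Draw independent $r_m\sim\mathrm{Bernoulli}(\rho)$, calibrate, and set $w_m=Z_m$.

The second choice works when a few evaluators carry most of the information. The third works when the information is spread out, even if no single evaluator can be graded reliably.

**Lemma 3** (Survey). *Let $x=\tau\Gamma s_z^2$. There is a universal $C_0$ such that some test in the survey accepts if either*

*(a) $\rho^3\tau\Delta^2\ge200LP$, or*

*(b) $\rho^3x\ge C_0KL$ and $\rho^3x^2\ge C_0KML^2$.*

**3) Finding an Arm for Calibration:** $\mathrm{Search}(\tau)$ returns two arms, breaking ties arbitrarily.

*Product search.* Repeat the following $8L+1$ times. Assign each evaluator an independent uniform arm. Run two windows in which each arrival is used to probe that evaluator's arm, giving feedback sums $Z_m$ and $Z'_m$. Let $U_i$ be the sum of $Z_mZ'_m/\lambda$ over the evaluators assigned to $i$. Return the arm $z_1$ with the largest median of $U_i$ over the repetitions.

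*Threshold search.* For each integer $j\ge0$ with $\lambda_j:=\lambda/2^j\ge100L$, give every evaluator $2^j$ slots and assign each slot an independent uniform arm. Run one window for this $j$. At each arrival, pick one of that evaluator's $2^j$ slots uniformly and probe its arm. A slot *fires* if its feedback sum has absolute value at least $8\sqrt{\lambda_jL}$. Return the arm $z_2$ with the most firing slots over all $j$.

**Lemma 4** (Search). *There is a universal $C_1$ such that, if $\tau\Gamma\Delta^2\ge C_1(KL^2+\sqrt{KM})$, then $\max\{|s_{z_1}|,|s_{z_2}|\}\ge\Delta/20$.*

**4) Finding the Sign:** $\mathrm{Sign}(z,\tau,\rho)$ runs one window and probes $z$ with probability $\rho$ in each round. If the feedback sum $Z$ satisfies $|Z|>\sqrt{2\rho\tau L}+L$, it reports $\operatorname{sign}Z$. Otherwise it is silent.

**Lemma 5** (Sign). *Let $z$ be an anchor. Any reported sign equals $\operatorname{sign}s_z$. A sign is reported if $\rho\tau\Delta^2\ge100LS$.*

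### 4.2 Extended Weighted Algorithm

Stages 1 and 2 each run *epochs* with $\tau=1,2,4,\dots$, ending at the first power of two that is at least $2T$. If a stage exhausts this list, the agent plays arbitrarily from then on. The run stops at round $T$.

**Stage 1.** In each epoch, run $\mathrm{Search}(\tau)$, $\mathrm{Survey}(z_1,\tau,1)$ and $\mathrm{Survey}(z_2,\tau,1)$. If some test accepts, store its weights $w^\circ$, its sums $X^\circ$, and $z=\arg\max_i|X_i^\circ|$. Then go to Stage 2.

**Stage 2.** Start with $\rho=1$ and any default pair. In each epoch, run $\mathrm{Sign}(z,\tau,\rho)$ and $\mathrm{Survey}(z,\tau,\rho)$. Once a sign has been reported, keep it as $\hat\sigma$. At the end of the epoch, proceed as follows.

- *Average regret.* If $\hat\sigma$ is available and a test of this epoch accepted, take that test's $i^+$ when $\hat\sigma X_z>0$, and its $i^-$ otherwise. Make this arm's self-duel the default pair, and halve $\rho$.
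- *Weak regret.* If $\hat\sigma$ is available, go to Stage 3. Otherwise, if a test of this epoch accepted, make its $(i^+,i^-)$ the default pair, and halve $\rho$.

**Stage 3 (weak regret only).** Run weighted UCB with weights $\hat\sigma\operatorname{sign}(X_z^\circ)\,w^\circ$.

The pair $(i^+,i^-)$ has small weak regret under either sign. The exploration rate falls only when a test certifies the corresponding accuracy, which is why $\mu$, $\Gamma$ and $\Delta$ need not be known. The running time is polynomial in $K$, $M$ and $T$.

### 4.3 Regret Analysis

With $A,B,P,S$ as in (2), define
$$\Psi_{\rm weak}=\sqrt{AT}+\sqrt{\min\{B,P\}\,T}+\min\big\{(AS)^{1/4}\sqrt T,\;A^{1/3}T^{2/3}\big\},$$
$$\Psi_{\rm avg}=A^{1/3}T^{2/3}+\sqrt{ST}+\min\big\{\sqrt{BT},\;B^{1/3}P^{1/6}\sqrt T,\;P^{1/3}T^{2/3}\big\}.$$
The next two theorems are our main result. They are proved in Appendices G and H.

**Theorem 2** (Regret with Unknown Bias). *On every instance with $\mu\ge0$, the two versions of the extended algorithm satisfy, respectively,*
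$$R_{\rm weak}\le CL^{5/2}\min\{T,\Psi_{\rm weak}\},\qquad R_{\rm avg}\le CL^{5/2}\min\{T,\Psi_{\rm avg}\}.$$

**Theorem 3** (Matching Lower Bounds). *For all regular parameters, every agent has worst-case regrets*
$$R_{\rm weak}\ge c\min\{T,\Psi_{\rm weak}\},\qquad R_{\rm avg}\ge c\min\{T,\Psi_{\rm avg}\},$$
*even if it is told $\mu$ and $\Gamma$.*

**Corollary 1** (Price of Unknown Bias). *For regular parameters, the following hold up to logarithmic factors.*

*(i) If $\mu^2\ge\Gamma/\max\{K,M\}$, the minimax weak regret is $\sqrt{T\min\{A+B,P,T\}}$.*

*(ii) If $\mu=0$, the minimax average regret is linear in $T$, while the minimax weak regret is $\min\{T,A^{1/3}T^{2/3}+\sqrt{BT}\}$.*

*(iii) If $T\ge\max\{B,S\}^3/A^2$, the minimax average regret is the same as with known bias.*

For (i), the hypothesis gives $\sqrt{AS}\le\min\{\max\{A,B\},P\}$, so the third term of $\Psi_{\rm weak}$ is dominated by the others. Parts (ii) and (iii) follow by substitution.

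## 5 Comparison with Earlier Bounds

**Impact of Arms and Horizon:** Theorem 1 of [1] cannot hold as stated. Take $M=2$, $\eta_1=\eta_2=3/4$ and $T=K^4$, and fix their tuning constants. Their bound is then $O(K^2\sqrt{\log K})$ for both regrets. Our Theorem 1 gives lower bounds $\Omega(K^{5/2})$ for weak regret and $\Omega(K^3)$ for average regret. For average regret, a conflict already follows from [3].

The problem arises in their step (54). There, a sum over the rounds that play arm $i$ is re-indexed by the number of duels between $i$ and $j$, for every $j$, although a round adds a duel for only one $j$. On the same example, (1) can hold only if the $\xi$ term dominates. Our larger powers of $K$ and $T$ are thus unavoidable.

**Impact of Evaluators:** If $M\ge K$ and $\mu^2\ge\Gamma/M$, our weak regret is $\tilde O((KM)^{1/4}\sqrt{T/\Gamma})$. Up to logarithms, this is smaller than the term $\sqrt{MT}/\Gamma$ in (1) by a factor $(M/K)^{1/4}\Gamma^{-1/2}$, and it has no additive $M^2$ or $\xi$ term.

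Evaluator identities remain useful even when $M\gg T$. Let $K$ and $\Gamma$ be constant, $M=T^{3/2}$ and $\mu=T^{-1/2}$. The pooled rate $\sqrt{PT}$ is then linear, and almost no evaluator appears twice. The minimax weak regret is nevertheless $\tilde\Theta(T^{7/8})$.

## 6 Conclusion and Limitations

We determined the minimax weak and average Borda regret with biased evaluators, up to logarithmic factors. Unknown bias adds two costs: learning useful weights, governed by $\sqrt{KM}/\Gamma$, and learning the global sign, governed by $1/\mu^2$.

Four limitations remain. Arrivals are uniform and biases are fixed. The upper and lower bounds differ by a factor of order $L^{5/2}$. The lower bounds require regular parameters, in particular $K\ge9$ and $\Gamma\le2/5$. Finally, the constants are not optimized, and we report no experiments.

## Appendix A  Proof for Proposition 1

Let $X$ be one term and $\nu$ the expected number of terms. For $0<u<3/b$,
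$$\ln\mathbb Ee^{u(Z-\mathbb EZ)}\le\nu\,\mathbb E[e^{uX}-1-uX]\le\frac{Vu^2}{2(1-bu/3)}.$$
In the Poisson case the first step is an equality, which also gives the variance. In the fixed case it follows from $\ln y\le y-1$. The Chernoff bound [15, Section 2.4] gives $\Pr(Z-\mathbb EZ>\sqrt{2VL}+bL/3)\le e^{-L}$. The same holds for $-Z$. ∎

## Appendix B  Proof for Lemma 1 and the Upper Bounds in Theorem 1

**Lemma 1.** Since $\|w\|_\infty L/n_0\le\kappa\le\|w\|_\infty$, we have $n_0\ge1$. With probability at least $1-2KTe^{-L}\ge1-1/T$, the radius is valid for all arms and all sample sizes up to $T$.

On this event, an arm with $n\ge1$ earlier probes is probed again only if its gap is at most $\operatorname{rad}(n)/\kappa$. For $n\ge n_0$ this is at most $\delta\sqrt{n_0/n}$. For $n<n_0$ the same bound holds because gaps are at most $\delta$. The weak regret of a probe is at most the gap of the probed arm. If arm $i$ is probed $N_i$ times, the total is at most
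$$\delta\min\{K,T\}+2\delta\sum_i\sqrt{n_0N_i}\le3\delta\sqrt{n_0KT}.$$
The complementary event contributes at most 1. ∎

**Theorem 1.** For $w=a$ we have $\kappa=v=\Gamma$ and $\|w\|_\infty\le1$. The weak regret bound is Lemma 1 with $\delta=1$ and $n_0=8L/\Gamma$.

For average regret we may assume $LA\le T$. The number $n$ of probes per arm then satisfies $n\ge L/\Gamma$ and $Kn\le2(LA)^{1/3}T^{2/3}$. With probability at least $1-1/T$, the selected arm has gap at most
$$\operatorname{rad}(n)/\Gamma\le3\sqrt{L/(\Gamma n)}\le3(LA/T)^{1/3}.$$
Adding the costs of the two phases proves the bound. ∎

## Appendix C  Proof for Lemma 2

By Proposition 1, $|X_i-\mathbb EX_i|\le\beta$ for all $i$. Also $\max_i|\mathbb EX_i|=G$.

(a) Acceptance gives $G>5\beta/\rho-\beta\ge4\beta/\rho$, so $\kappa\neq0$. The arm $i$ maximizing $\operatorname{sign}(\kappa)X_i$ satisfies $(G/\Delta)(\max_js_j-s_i)\le2\beta$. Its gap is therefore at most $\beta\Delta/G\le\rho\Delta/4$.

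An arm maximizing $|X_i|$ has $|\mathbb EX_i|\ge G-2\beta\ge G/2$, so it is an anchor. Every anchor $z$ has $|\mathbb EX_z|\ge G/2>\beta$, so $X_z$ has the sign of its mean.

(b) We have $\beta/G\le\sqrt{2KL/\Lambda}+KL/\Lambda\le\rho/7$. Hence $\max_i|X_i|\ge G-\beta\ge6\beta/\rho>5\beta/\rho$. ∎

## Appendix D  Proof for Lemma 3

Call evaluator $m$ *light* if $a_m^2\le\rho M\Gamma/400$, and *heavy* otherwise. Say that $a$ is *$\rho$-diffuse* if the light evaluators carry at least half of $\sum_ma_m^2=M\Gamma$.

Suppose $a$ is $\rho$-diffuse and a panel $\Pi$ includes each evaluator independently with probability $\rho$. Then
$$\Pr\Big(\sum_{m\in\Pi}a_m^2<\rho M\Gamma/4\Big)\le0.02.\tag{4}$$
Indeed, the light part of this sum has mean $u\ge\rho M\Gamma/2$ and variance at most $u\rho M\Gamma/400$, so Chebyshev's inequality applies.

In each case below we verify the condition of Lemma 2(b).

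**Part (a).** The pooled weights have $\kappa=\rho\mu$ and $v=\rho$. Thus $\Lambda=\rho\tau\mu^2\Delta^2\ge200KL/\rho^2$.

**Part (b), diffuse case.** Consider one repetition, with panel $\Pi=\{m:r_m=1\}$. Let $\alpha=\sum_{m\in\Pi}a_m^2$ and $y=\lambda s_z^2\alpha$. By (4) and Markov's inequality, with probability at least $0.88$,
$$y\ge\rho x/4\ge40,\qquad|\Pi|\le10\rho M.$$
Fix such a panel. The sum $\sum_ma_mZ_m$ has mean $\lambda s_z\alpha$ and variance $\lambda\alpha$. Also $\mathbb E\sum_mZ_m^2=\lambda(|\Pi|+y)$. By Chebyshev's and Markov's inequalities, each of the following fails with probability at most $0.1$:
$$\Big|\sum_ma_mZ_m\Big|\ge\frac{\lambda|s_z|\alpha}2,\qquad\sum_mZ_m^2\le10\lambda(10\rho M+y).$$
A repetition thus satisfies all these inequalities with probability at least $0.68$. Declare a failure if none does. This has probability at most $0.32^L\le e^{-L}$.

For a repetition that satisfies them, $\tau|\kappa|\Delta\ge\lambda y/2$ and $\tau v\le10\lambda^2(10\rho M+y)$. Therefore
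$$\frac{\tau\kappa^2\Delta^2}v\ge\frac{y^2}{40(10\rho M+y)}\ge c\min\Big\{\rho x,\frac{\rho x^2}M\Big\}.$$
Proposition 1 gives $\|w\|_\infty\le2(\lambda+L)$. Since $\lambda\ge x/M$,
$$\frac{\tau|\kappa|\Delta}{\|w\|_\infty}\ge\frac{\lambda y}{4(\lambda+L)}\ge c\min\Big\{\rho x,\frac{\rho x^2}{ML}\Big\}.$$
Hence $\Lambda\ge cC_0KL/\rho^2$, which suffices for large $C_0$.

**Part (b), non-diffuse case.** Use the thresholded weights. Let $e_m=\mathbb EZ_m=\rho\lambda a_ms_z$, so that $|Z_m-e_m|\le b$. Whenever $w_m\ne0$ we have $|Z_m-e_m|\le|Z_m|/2$. Thus, for every $m$,
$$w_me_m\ge w_m^2/2,\qquad|w_m|\le2|e_m|\le2\rho\lambda.$$
A heavy evaluator has $e_m^2/(\rho\lambda)>\rho^2x/400\ge100L$. This forces $\rho\lambda\ge100L$, so $b\le2\sqrt{\rho\lambda L}$ and $|e_m|\ge5b$. Such an evaluator passes the threshold and has $w_me_m\ge e_m^2/2$.

The heavy evaluators carry at least half of $M\Gamma$, so
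$$U:=\sum_mw_me_m\ge\rho^2\lambda x/4.$$
Now $\tau\kappa s_z=U$ and $\tau v=\rho\lambda\sum_mw_m^2\le2\rho\lambda U$. Both terms in $\Lambda$ are therefore at least $U/(2\rho\lambda)\ge\rho x/8\ge C_0KL/(8\rho^2)$. ∎

## Appendix E  Proof for Lemma 4

Put $x=\tau\Gamma\Delta^2$. Fix an arm $i^\circ$ with $|s_{i^\circ}|=\Delta$, and call arm $i$ *flat* if $|s_i|<\Delta/20$. We show that one of the two searches ranks $i^\circ$ strictly above every flat arm. We use the definitions of Appendix D with $\rho=1/K$.

**Diffuse case.** Consider one repetition of the product search. Let $n_i$ be the number of evaluators assigned to $i$, and let $y_i$ be the sum of $\lambda s_i^2a_m^2$ over them.

Given the assignment, $Z_m$ and $Z'_m$ are independent with variance $\lambda$. Their mean is $\lambda a_ms_i$ when $m$ is assigned to $i$. Hence $U_i$ has conditional mean $y_i$ and conditional variance $n_i+2y_i$.

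Let $h=x/K$, so that $h\ge C_1$ and $h^2\ge C_1^2M/K$. For each $i$, we have $n_i\le50M/K$ with probability at least $0.98$.

- For $i^\circ$, (4) gives $y_{i^\circ}\ge h/4$ with probability at least $0.98$. Given both events, Chebyshev's inequality bounds the probability of $U_{i^\circ}\le h/8$ by $3200M/(Kh^2)+32/h$.
- For flat $i$, we have $\mathbb Ey_i\le h/400$, so $y_i\le h/16$ with probability at least $0.96$. Given both events, the probability of $U_i\ge h/8$ is at most $256(50M/K+h/8)/h^2$.

For large $C_1$, both Chebyshev bounds are at most $0.1$. Each of these arms therefore falls on the correct side of $h/8$ with probability at least $3/4$. By Hoeffding's inequality, its median falls on the wrong side with probability at most $e^{-L}$. Declare these events failures. Outside them, $z_1$ is not flat.

**Non-diffuse case.** Let $x_m=\lambda a_m^2\Delta^2$, so that $\sum_mx_m=x$. Heavy evaluators have $x_m>x/(400K)\ge100L$ and together carry at least $x/2$.

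Consider a slot of evaluator $m$ at scale $j$ with arm $i$. Its sum is within $2\sqrt{\lambda_jL}$ of $\lambda_ja_ms_i$. It therefore fires if $\lambda_ja_m^2s_i^2\ge100L$, and it can fire only if $\lambda_ja_m^2s_i^2\ge36L$.

Every slot with $2^j\le x_m/(100L)$ fires if it is assigned $i^\circ$. These scales are used by the search because $x_m\le\lambda$. A heavy evaluator has at least $x_m/(200L)$ such slots, so there are at least $W:=x/(400L)$ in total.

A slot assigned a flat arm can fire only if $2^j\le x_m/(14400L)$. Summing a geometric series shows that there are at most $x/(7200L)=W/18$ such slots.

Both sets of slots are deterministic. The firing count of $i^\circ$ is thus at least a binomial variable with mean at least $W/K$. The count of a flat arm is at most a binomial variable with mean at most $W/(18K)$. For large $C_1$, Proposition 1 and $W/K\ge C_1L/400$ place the first variable above $W/(2K)$ and the second below it. Declare the exceptions failures. Outside them, $z_2$ is not flat. ∎

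## Appendix F  Proof for Lemma 5

The sum $Z$ is within $b'=\sqrt{2\rho\tau L}+L$ of its mean $\rho\tau\mu s_z$. If $|Z|>b'$, the mean is nonzero and has the sign of $Z$. Since $\mu\ge0$, this is the sign of $s_z$.

If $\rho\tau\mu^2\Delta^2\ge100L$, then $b'\le2\sqrt{\rho\tau L}$ and $|\mathbb EZ|\ge5\sqrt{\rho\tau L}$. Hence $|Z|>b'$. ∎

## Appendix G  Proof for Theorem 2

Let $\Psi$ be the rate for the regret under consideration. We may assume $\Psi\le T$. Put $D=\min\{A+B,P\}\ge1$. We first check that
$$\sqrt{DT}\le C\Psi.\tag{5}$$
For weak regret this is immediate. For average regret, $\Psi\le T$ gives $A\le T$, so $\sqrt{AT}\le A^{1/3}T^{2/3}$. Moreover, $\sqrt{\min\{B,P\}T}$ is at most each of the first two entries of the minimum in $\Psi_{\rm avg}$. If the third entry attains that minimum, then $P\le T$ and $\sqrt{PT}\le P^{1/3}T^{2/3}$. This proves (5).

**Failures.** For the analysis, let the epochs continue past round $T$, and give Stage 3 a full $T$ rounds. This only adds regret.

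Declare a further failure if the first window of an epoch with $\tau\ge2T$ is shorter than $T$. By Chebyshev's inequality this has probability at most $2/T$. Without it, no stage exhausts its list before round $T$.

There are at most $2L$ epochs, all with $\tau<4T$. By the choice of $L$, the probability of any failure is $O(1/T)$, so failures cost $O(1)$ regret. It remains to bound the conditional expected regret of each epoch, and of Stage 3, given a past without failures.

**Stage 1.** By Lemmas 3 and 4, some test accepts once $\tau\Delta^2\ge CL^2D$. Every executed epoch therefore has $\tau\Delta^2\le CL^2D$, and so $\tau\Delta\le CL\sqrt{DT}$. An epoch has $O(L)$ windows, each with expected regret at most $\tau\Delta$. Summing over the doubling values of $\tau$ gives $CL^2\sqrt{DT}$. By Lemma 2(a), the stored arm $z$ is an anchor.

**Stage 2.** The default pair always has regret at most $\rho\Delta$. This is true initially, and Lemmas 2(a) and 5 show that each update preserves it. A window contains $\rho\tau$ probes in expectation. An epoch thus costs at most $CLH$, where
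$$H=\rho\tau\Delta.$$
Initially $H\le1$. It is unchanged after an epoch that halves $\rho$. It doubles after a *stalled* epoch, meaning one that neither halves $\rho$ nor moves to Stage 3. We claim that every stalled epoch without a failure has $H\le C\sqrt L\,\Psi$. The same bound then holds in all epochs, and Stage 2 costs at most $CL^{5/2}\Psi$.

Put $u=\tau\Delta^2$. If the sign procedure is silent, Lemma 5 gives
$$\rho u\le CLS.\tag{6}$$
If no test accepts, Lemma 3 and $s_z^2\ge\Delta^2/4$ give
$$\rho^3u\le CLP,\tag{7}$$
together with at least one of
$$\rho^3u\le CLA,\tag{8}$$
$$\rho^3u^2\le CL^2B^2.\tag{9}$$
Using $H^2=\rho^2\tau u$, $\rho\le1$, $\Delta\le1$ and $\tau<4T$, we obtain the following implications.

| Hypothesis | Inequality used | Bound on $H/(C\sqrt L)$ |
|---|---|---|
| (6) | $H^2\le(\rho u)\tau$ | $\sqrt{ST}$ |
| (7) | $H^3\le(\rho^3u)\tau^2$ | $P^{1/3}T^{2/3}$ |
| (8) | $H^3\le(\rho^3u)\tau^2$ | $A^{1/3}T^{2/3}$ |
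| (9) | $H^4\le(\rho^3u^2)\tau^2$ | $\sqrt{BT}$ |
| (6) and (8) | $H^4=(\rho u)(\rho^3u)\tau^2$ | $(AS)^{1/4}\sqrt T$ |
| (7) and (9) | $H^6=(\rho^3u)(\rho^3u^2)\tau^3$ | $B^{1/3}P^{1/6}\sqrt T$ |

For average regret, a stalled epoch satisfies (8), or (6), or both (7) and (9). These cases give the three terms of $\Psi_{\rm avg}$.

For weak regret, a stalled epoch satisfies (6) and one of (8) and (9). With (8) we get the third term of $\Psi_{\rm weak}$. With (9) we get $\sqrt{\min\{B,S\}T}$, which is at most the second term. The claim follows.

**Stage 3.** Let $\tau^\circ$ be the last value of $\tau$ in Stage 1. The accepted test there had $r\equiv1$. By Lemmas 2(a) and 5, the weights passed to UCB have $\kappa>0$. For $n_0=\tau^\circ/K$, Lemma 2(a) also gives
$$\operatorname{rad}(n_0)=\beta/n_0\le G/(4n_0)=\kappa\Delta/4.$$
Lemma 1 with $\delta=\Delta$ bounds the regret by $3\Delta\sqrt{\tau^\circ T}+1\le CL\sqrt{DT}$.

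Adding the three stages and using (5) proves the theorem. ∎

## Appendix H  Proof for Theorem 3 and the Lower Bounds in Theorem 1

### H.1 Hard Instances

**Evaluators.** Form $\lfloor M/2\rfloor$ couples, and draw an independent uniform sign $\sigma_l$ for each couple $l$. Its two members have reliabilities $\mu+\gamma\sigma_l$ and $\mu-\gamma\sigma_l$, where $\gamma\ge0$ and
$$\gamma^2=\frac{M(\Gamma-\mu^2)}{2\lfloor M/2\rfloor}\le\tfrac32(\Gamma-\mu^2).$$
An unpaired evaluator has reliability $\mu$. For every $\sigma$, the mean is $\mu$ and the mean square is $\Gamma$. By Cauchy–Schwarz,
$$|a_m|\le\mu+\gamma\le g:=\sqrt{5\Gamma/2}\le1.$$

**Arms.** Let $k=\lfloor K/3\rfloor\ge3$. Take $k$ *upper* arms, $k$ *lower* arms and $K-2k$ *middle* arms. Put $f=(K-2k)/(K-1)\ge1/3$, and fix $0<\varepsilon\le\delta\le1/4$.

In the skew-symmetric matrix $q^0$, upper arms have entry $\delta$ against middle arms, and middle arms have entry $\delta$ against lower arms. Entries within a group, and between upper and lower arms, are zero. The scores $s$ of the upper, middle and lower arms are $f\delta$, $0$ and $-f\delta$. For an upper arm $i$, the matrix $q^i$ raises the entries of $i$ against the middle arms to $\delta+\varepsilon$.

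Call a duel *informative* if exactly one of its arms is a middle arm. All other duels have entry zero in all these matrices. The scores give four facts.

- (F1) Under $q^i$, every arm other than $i$ has gap at least $\varepsilon/6$.
- (F2) Under $q^0$, an informative duel has average regret at least $\delta/12$.
- (F3) A lower–middle duel has weak regret at least $\delta/6$ under $q^0$. So does an upper–middle duel under $-q^0$.
- (F4) The average regrets of any duel under $q^0$ and $-q^0$ sum to $f\delta$.

The *transcript* consists of the agent's random seed and all arrivals, duels and feedback. Let $\mathbb P_0$, $\mathbb P_i$ and $\mathbb P_-$ be its laws under $q^0$, $q^i$ and $-q^0$, averaged over $\sigma$. Sums over $i$ below range over the upper arms.

### H.2 Information Bound

Let $Q=\mu^2+\Gamma\min\{1,\Gamma\delta^2T/M\}$.

**Lemma 6.** *If an agent never makes more than $n$ informative duels, then*
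$$\mathrm{KL}(\mathbb P_0\|\mathbb P_-)\le8\mu^2\delta^2n,\qquad\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le CQ\varepsilon^2n.$$

*Proof.* All feedback means lie in $[-1/2,1/2]$. For two $\pm1$ variables with means $u,u'$ in this range, the divergence is at most $(u-u')^2/(1-u'^2)\le2(u-u')^2$.

The feedback means under $(q^0,\sigma)$ and $(-q^0,-\sigma)$ differ by $2\mu\delta$ on informative duels and agree otherwise. The chain rule and convexity of divergence give the first bound.

Let $q_t^i$ be the entry of $q^i$ for the duel in round $t$, and let $d_t^i=q_t^i-q_t^0$. At most one $d_t^i$ is nonzero. This happens only on an informative duel, and then $|d_t^i|=\varepsilon$. Conditioning on $\sigma$ therefore gives
$$\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le2g^2\varepsilon^2n=5\Gamma\varepsilon^2n.\tag{10}$$
This suffices if $\Gamma\delta^2T\ge M$. Assume from now on that $\Gamma\delta^2T<M$.

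*The posterior.* Let $l_t$ be the couple of $m_t$. Let $\chi_t=1$ for its first member and $\chi_t=-1$ for its second. For an unpaired evaluator, all terms below that involve $l_t$ or $\chi_t$ are zero. For $i$ an upper arm or $i=0$, define
$$\phi(u)=\frac12\ln\frac{1+(\mu+\gamma)u}{1+(\mu-\gamma)u},\qquad \ell^i_{l,t}=\sum_{t'<t:\;l_{t'}=l}\chi_{t'}\,\phi(Y_{t'}q^i_{t'}).$$
The likelihood of $\sigma$ factors over couples, and $2\ell^i_{l,t}$ is the posterior log-odds of $\sigma_l$ under $\mathbb P_i$. Given the transcript before $Y_t$, the mean of $Y_t$ under $\mathbb P_i$ is thus
$$\big(\mu+\gamma\chi_t\tanh\ell^i_{l_t,t}\big)\,q^i_t.\tag{11}$$

*A second-moment bound.* We have $\phi(0)=0$ and $\phi'(0)=\gamma$. On $[-1/2,1/2]$, differentiation gives $|\phi'|\le2g$ and $|\phi''|\le2g^2$. Suppose $|u|,|u'|\le2\delta$, and $Y\in\{\pm1\}$ has $|\mathbb EY|\le g\delta$. Then $\zeta=\phi(Yu')-\phi(Yu)=\int_u^{u'}Y\phi'(Yy)\,dy$ satisfies
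$$|\zeta|\le2g|u'-u|,\qquad|\mathbb E\zeta|\le5g^2\delta|u'-u|.\tag{12}$$
The second bound holds because the integrand is within $4g^2\delta$ of $\gamma Y$.

Consider a sum $\Sigma$ of terms $\chi_t\zeta_t$ of this form, with $|u'-u|\le\omega$, over some of the rounds of one couple. Assume that the inclusion of a round and its values $u,u'$ are determined before $Y_t$ is seen. Let $N$ be the number of terms.

Under $\mathbb P_0$, condition on $\sigma$ and split $\Sigma$ into a martingale and its drift. By (12),
$$\mathbb E_0\Sigma^2\le8g^2\omega^2\,\mathbb E_0N+50g^4\delta^2\omega^2\,\mathbb E_0N^2.$$
After any included round, the expected number of later arrivals of the couple is at most $2T/M$. Hence $\mathbb E_0N^2\le(1+4T/M)\,\mathbb E_0N$. Since $g^2\delta^2(1+4T/M)\le11$, we get
$$\mathbb E_0\Sigma^2\le C\Gamma\omega^2\,\mathbb E_0N.$$

Apply this with $(u,u')=(0,q^0_t)$ on informative rounds, and with $(u,u')=(q^0_t,q^i_t)$ on rounds where $d^i_t\ne0$. In each application the counts $N$ add up to at most $n$. So, for every $t$,
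$$\sum_l\mathbb E_0(\ell^0_{l,t})^2\le C\Gamma\delta^2n,\qquad\sum_i\sum_l\mathbb E_0(\ell^i_{l,t}-\ell^0_{l,t})^2\le C\Gamma\varepsilon^2n.\tag{13}$$

*The chain rule.* The difference between the means (11) for $i$ and for $0$ is
$$\mu d^i_t+\gamma\chi_td^i_t\tanh\ell^0_{l_t,t}+\gamma\chi_tq^i_t\big(\tanh\ell^i_{l_t,t}-\tanh\ell^0_{l_t,t}\big).$$
Since $\tanh$ is 1-Lipschitz, the sum over $i$ of the squared differences is at most
$$3\mu^2\varepsilon^2\,\mathbf 1\{t\text{ is informative}\}+3g^2\varepsilon^2(\ell^0_{l_t,t})^2+12g^2\delta^2\sum_i(\ell^i_{l_t,t}-\ell^0_{l_t,t})^2.$$
Each couple arrives in round $t$ with probability $2/M$, independently of the past. Taking expectations, using (13), and summing over $t$ gives
$$\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le C\varepsilon^2n\big(\mu^2+\Gamma^2\delta^2T/M\big).\qquad∎$$

### H.3 From Information to Regret

Fix any agent. From here on, $R_{\rm weak}$ and $R_{\rm avg}$ denote its worst-case regrets over the class. They are at least any average over $\sigma$ and $i$.

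**Lemma 7.** *There is a universal $c_0>0$ with the following properties. If $n>0$ is real and $n\varepsilon^2\le c_0K/Q$, then:*

*(i) $R_{\rm weak}\ge c\,\varepsilon T$ if $n\ge T$;*

*(ii) $R_{\rm avg}\ge c\min\{\varepsilon T,\delta n\}$;*

*(iii) $R_{\rm weak}\ge c\min\{\varepsilon T,\delta n\}$ if also $n\delta^2\le c_0S$.*

*Separately, (iv) $R_{\rm avg}\ge c\,\delta T$ whenever $T\delta^2\le c_0S$.*

*Proof.* Let $\mathcal E$ be the event that the agent makes more than $n$ informative duels. Define a capped agent that follows the original until it would make informative duel number $\lfloor n\rfloor+1$, and plays self-duels from then on.

The capped transcript determines whether $\mathcal E$ occurs. On $\mathcal E^c$ it determines the whole original run. On $\mathcal E$ it determines the original agent's first $\lfloor n\rfloor+1$ informative duels. We may therefore use the laws of the capped transcript.

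For small $c_0$, Lemma 6, Pinsker's and Jensen's inequalities, and $K\le4k$ give
$$\frac1k\sum_i\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le\frac1{12}.$$
Under the extra hypothesis of (iii), we also have $\mathrm{TV}(\mathbb P_0,\mathbb P_-)\le1/12$.

*Case 1: $\mathbb P_0(\mathcal E)\le1/2$.* This case always applies when $n\ge T$. Let $F_i\in[0,1]$ be $\mathbf 1_{\mathcal E^c}$ times the fraction of rounds in which arm $i$ is not played. A round plays at most two arms, so $\frac1k\sum_iF_i\ge\frac13\mathbf 1_{\mathcal E^c}$. Hence
$$\frac1k\sum_i\mathbb E_iF_i\ge\frac16-\frac1{12}=\frac1{12}.$$
By (F1), $R_{\rm avg}\ge R_{\rm weak}\ge\varepsilon T/72$.

*Case 2: $\mathbb P_0(\mathcal E)>1/2$.* By (F2), $R_{\rm avg}\ge\delta n/24$. On $\mathcal E$, at least half of the first $\lfloor n\rfloor+1$ informative duels are lower–middle, or at least half are upper–middle. One of these two events has $\mathbb P_0$-probability at least $1/4$.

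If it is the first, (F3) under $q^0$ gives $R_{\rm weak}\ge\delta n/48$. If it is the second, then under the hypothesis of (iii) its $\mathbb P_-$-probability is at least $1/6$, and (F3) gives $R_{\rm weak}\ge\delta n/72$. This proves (i)–(iii).

For (iv), apply Lemma 6 to the original agent with $n=T$. By (F4), the expected average regrets under $\mathbb P_0$ and $\mathbb P_-$ sum to at least $f\delta T\,(1-\mathrm{TV}(\mathbb P_0,\mathbb P_-))\ge c\,\delta T$. ∎

### H.4 Choice of Parameters

It suffices to prove a lower bound for each term of $\Psi_{\rm weak}$ and $\Psi_{\rm avg}$, capped at $T$. By the definition of $Q$,
$$\frac KQ\ge\frac12\max\Big\{A,\;\min\Big\{P,\frac{B^2}{\delta^2T}\Big\}\Big\}.\tag{14}$$

**First two terms of $\Psi_{\rm weak}$.** Let $F=A$ or $F=\min\{B,P\}$. Take $n=T$ and $\varepsilon=\delta=c_1\min\{1,\sqrt{F/T}\}$, where $c_1=\min\{1/4,\sqrt{c_0/2}\}$. In both cases (14) gives $K/Q\ge F/2$; the second case uses $\delta^2T\le B$. Lemma 7(i) gives $R_{\rm weak}\ge c\min\{T,\sqrt{FT}\}$.

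**Second term of $\Psi_{\rm avg}$.** Apply Lemma 7(iv) with $\delta=\min\{1/4,\sqrt{c_0S/T}\}$.

For the remaining terms, take a target $r\in(0,T]$ and a number $d\in[r/T,1]$. Set
$$\delta=d/4,\qquad\varepsilon=r/(4T),\qquad n=c_0r/d.$$
Then $\min\{\varepsilon T,\delta n\}\ge cr$. By (14), the main hypothesis of Lemma 7 holds if
$$r^3\le dAT^2,\qquad\text{or if both}\quad r^3\le dPT^2\ \text{ and }\ r^3d\le B^2T.\tag{15}$$
The extra hypothesis of (iii) holds if $rd\le S$.

**First term of $\Psi_{\rm avg}$.** Take $r=\min\{T,A^{1/3}T^{2/3}\}$ and $d=1$. The first alternative of (15) holds, and Lemma 7(ii) applies.

**Third term of $\Psi_{\rm avg}$.** Take
$$r=\min\big\{T,\sqrt{BT},B^{1/3}P^{1/6}\sqrt T,P^{1/3}T^{2/3}\big\},\qquad d=\max\Big\{\frac rT,\frac{r^3}{PT^2}\Big\}\le1.$$
Then $r^3\le dPT^2$ and $r^3d=\max\{r^4/T,\;r^6/(PT^2)\}\le B^2T$. The second alternative of (15) holds, and Lemma 7(ii) applies.

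**Third term of $\Psi_{\rm weak}$.** If $S<A$, this term is at most the first term, which is already covered. Otherwise take
$$r=\min\big\{T,(AS)^{1/4}\sqrt T,A^{1/3}T^{2/3}\big\},\qquad d=\max\Big\{\frac rT,\frac{r^3}{AT^2}\Big\}\le1.$$
The first alternative of (15) holds. Also $rd=\max\{r^2/T,\;r^4/(AT^2)\}\le\max\{\sqrt{AS},S\}=S$. Lemma 7(iii) applies, which completes the proof of Theorem 3.

**Known bias.** If the agent is told the biases, include $\sigma$ in the transcript. Inequality (10) still holds, so parts (i) and (ii) of Lemma 7 hold with $Q=\Gamma$. The arguments for the first terms of $\Psi_{\rm weak}$ and $\Psi_{\rm avg}$ used only $K/Q\ge A/2$. They therefore also prove the lower bounds in Theorem 1. ∎
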